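# Convergence of Residual Learning on Non-ideal Resistive Elements: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Analog in-memory computing (AIMC) lowers the energy cost of training, but its resistive elements distort every weight update through asymmetric response functions. Wu, Xiao, Gokmen, Fagbohungbe and Chen proposed Residual Learning to counter this distortion, and analyzed it through three coupled descent lemmas. This paper proves their convergence theorem from two uncoupled estimates of a few lines each. The idea is to pair each gradient step with the transfer step that *precedes* it, and to bound that transfer by convexity at its endpoint. The proof has explicit constants and covers every mixing coefficient $\gamma>0$. The same inequality gives exact convergence under zero-shifting, as well as a last-iterate rate. An example shows that the published threshold on $\gamma$ for exact convergence needs a qualification.

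## 1 Introduction

Much of the energy spent on training large models goes into moving weights between memory and processors. AIMC accelerators avoid this traffic by storing weights as conductances and computing in place. In exchange, a weight cannot be changed by exactly the requested amount.

**Gradient-based training with analog updates.** The task is to find
$$W^*:=\arg\min_{W\in\mathbb R^D} f(W),\qquad f(W):=\mathbb E_\xi[f(W;\xi)].$$
An element in state $w$ multiplies a requested increment by $q_+(w)$ if it is positive and by $q_-(w)$ if it is negative. These two factors are called *response functions*.

**Challenges of the analysis.** Where $q_+\ne q_-$, zero-mean gradient noise causes a drift, so stochastic gradient descent (Analog SGD) is biased. Residual Learning [1] sends the noisy gradients to a second array $P$ and gradually transfers $P$ into $W$. Both arrays are non-ideal, and each drives the other. The analysis in [1] treats this as a bilevel problem and shows that $P$ tracks a moving lower-level solution.

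### 1.1 Main results

The main theorem of [1] is its Theorem 3, which bounds the error of Residual Learning by $O(\sqrt{\sigma^2/K}+\sigma^2S_K^{\mathtt{RL}})$. Here $\sigma^2$ is the noise variance, and $S_K^{\mathtt{RL}}$ measures the asymmetry that $P$ encounters in $K$ iterations. Much of the proof is spent on the tracking error and on cross terms between the two updates. This raises a first question.

> **Q1)** *Can the two updates be analyzed separately, with no tracking argument?*

They can, once the potential function is observed halfway through each iteration. Corollary 1 of [1] then removes the term $\sigma^2S_K^{\mathtt{RL}}$ for large $\gamma$, which raises a second question.

> **Q2)** *How large must $\gamma$ be for exact convergence?*

**Our contributions.**

- **C1)** We prove Theorem 3 of [1] under its stated assumptions (Theorem 1). The whole argument is in Appendix B and invokes no lemma of [1].
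- **C2)** We deduce exact convergence above an explicit threshold on $\gamma$ (Corollary 1), and an $O(\log K/K)$ rate for the last iterate (Corollary 2).
- **C3)** We show that any valid threshold grows at least like $q_{\min}^{-1/2}$, where $q_{\min}$ is the lower bound on the responses (Proposition 1).

### 1.2 Prior art

**Theory of analog training.** The two-array scheme goes back to Tiki-Taka [4], which was analyzed for linear responses in [3]. The closest work is [1], from which we take the form of the potential function. Our Lemma 2 is a streamlined version of the Analog SGD estimate in [1, 3]. The extended version [2] of [1] gives a last-iterate rate that is linear in the objective's condition number and quartic in the hardware's. Corollary 2 has the same dependence, and we claim no novelty for that rate. Variants of the algorithm handle unknown symmetric points [5] and few conductance states [6].

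**Implicit steps and iterate averaging.** Linearizing a convex function at the end of a step is standard for proximal methods [7]. Reading one sequence as a moving average of another is familiar from the analysis of momentum [8]. What this paper adds is the observation that the analog transfer has this structure for arbitrary responses, together with the regrouping of steps that exploits it.

## 2 Residual Learning with Generic Response Functions

This section recalls the model and algorithm of [1]. Products $\odot$, quotients, square roots and absolute values of vectors are taken element-wise.

**Definition 1 (Response function class).** The functions $q_\pm:\mathbb R\to\mathbb R$ are differentiable and take values in $[q_{\min},q_{\max}]$, where $q_{\min}>0$. We write $\kappa:=q_{\max}/q_{\min}$.

**Analog update.** Collect the responses of all elements in $Q_\pm$, and set $F:=(Q_-+Q_+)/2$ and $G:=(Q_--Q_+)/2$. An array in state $Z$ that is asked to move by $X$ actually moves by
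$$A(X;Z):=X\odot F(Z)-|X|\odot G(Z).$$
Separating the two signs of $[X]_d$ shows that
$$[A(X;Z)]_d=q_d\,[X]_d\quad\text{for some }q_d\in[q_{\min},q_{\max}].\tag{1}$$

**Residual Learning.** Fix $\gamma>0$ and a starting point $(W_0,P_0)$. With the mixed weight $\bar W_k:=W_k+\gamma P_k$, one iteration consists of a *gradient step* followed by a *transfer step*:
$$P_{k+1}=P_k+\alpha A\big(-\nabla f(\bar W_k;\xi_k);P_k\big),\qquad W_{k+1}=W_k+\beta A(P_{k+1};W_k).\tag{2}$$

## 3 Convergence of Residual Learning

The hypotheses in this section are those of [1].

### 3.1 Convergence under generic responses

**Assumption 1 (Objective).** The function $f$ is $L$-smooth and $\mu$-strongly convex, with minimum value $f^*$.

**Assumption 2 (Noise).** The samples $\xi_k$ are independent copies of $\xi$. For every $W$, we have $\mathbb E_\xi\nabla f(W;\xi)=\nabla f(W)$ and $\mathbb E_\xi\|\nabla f(W;\xi)-\nabla f(W)\|^2\le\sigma^2$.

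**Convergence metric.** Let $P^*(W):=(W^*-W)/\gamma$. For fixed weights $C_1,C_2>0$, the metric of [1] is
$$E_K^{\mathtt{RL}}:=\frac1K\sum_{k=0}^{K-1}\mathbb E\Big[\|\nabla f(\bar W_k)\|^2+C_1\|P_k-P^*(W_k)\|^2+C_2\|W_k-W^*\|^2\Big].$$
Strong convexity gives
$$\gamma\|P_k-P^*(W_k)\|=\|\bar W_k-W^*\|\le\|\nabla f(\bar W_k)\|/\mu,\tag{3}$$
so the middle term is redundant. We therefore work with
$$\mathcal E_k:=\|\nabla f(\bar W_k)\|^2+\frac{\mu^2}{2\kappa}\|W_k-W^*\|^2,\qquad \bar{\mathcal E}_K:=\frac1K\sum_{k=0}^{K-1}\mathbb E\,\mathcal E_k .$$
The two metrics agree up to constant factors. In particular,
$$E_K^{\mathtt{RL}}\le\max\Big\{1+\frac{C_1}{\mu^2\gamma^2},\ \frac{2\kappa C_2}{\mu^2}\Big\}\,\bar{\mathcal E}_K .$$
The amplification factor is
$$S_K^{\mathtt{RL}}:=\frac1K\sum_{k=0}^{K-1}\mathbb E\,s_k,\qquad s_k:=\bigg\|\frac{G(P_k)}{\sqrt{F(P_k)}}\bigg\|_\infty^2 .$$

**Theorem 1 (Convergence of Residual Learning).** *Let Assumptions 1–2 hold. Fix $\gamma>0$ and $\rho\in(0,1]$, and take*
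$$0<\alpha\le\frac{1}{2\gamma L\kappa q_{\max}},\qquad \beta=\rho\,\frac{\mu\gamma^2}{8\kappa}\,\alpha.\tag{4}$$
*Let $\Delta>0$ be an upper bound on $f(\bar W_0)-f^*+\frac{\mu}{2\rho}\|W_0-W^*\|^2$. Then, for every $K\ge1$,*
$$\bar{\mathcal E}_K\le\frac{16\Delta}{\alpha\gamma q_{\min}K}+4\alpha\gamma L\kappa q_{\max}\sigma^2+\frac{4\sigma^2}{q_{\min}}S_K^{\mathtt{RL}}.\tag{5}$$
*In particular, $\alpha=\frac1{\gamma q_{\max}}\min\Big\{2\sqrt{\frac{\Delta}{L\sigma^2K}},\ \frac1{2L\kappa}\Big\}$ gives*
$$\bar{\mathcal E}_K\le16\kappa\sqrt{\frac{\Delta L\sigma^2}{K}}+\frac{32\kappa^2L\Delta}{K}+\frac{4\sigma^2}{q_{\min}}S_K^{\mathtt{RL}}.\tag{6}$$

Appendix B contains the proof. Once $K\ge16\kappa^2L\Delta/\sigma^2$, the learning rate is $\alpha=\Theta(1/\sqrt{\sigma^2K})$ and the second term of (6) is smaller than the first. The proof in [1] likewise needs $\alpha$ below a constant. Choosing $\rho=\min\{1,\gamma^{-1/2}\}$ gives $\beta\le\frac{\mu}{8\kappa}\alpha\gamma^{3/2}$, with equality for $\gamma\ge1$. Hence
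$$E_K^{\mathtt{RL}}\le O\Big(\sqrt{\sigma^2/K}+\sigma^2S_K^{\mathtt{RL}}\Big),$$
which is Theorem 3 of [1].

> **Why the proof is short.** The transfer that ends at $(W_k,P_k)$ and the gradient step that starts there can both be estimated at that one point. The first gains a multiple of $\|W_k-W^*\|^2$ and loses a multiple of $\|\nabla f(\bar W_k)\|^2$. The second gains twice that loss.

### 3.2 Exact convergence under zero-shifting

**Assumption 3 (Zero-shifted symmetric point).** $G(0)=0$.

Under this assumption there is a finite $L_S$ with $\|G(P)/\sqrt{F(P)}\|_\infty\le L_S\|P\|_\infty$ for all $P$. Indeed, $F\ge q_{\min}$, and in each coordinate $|G(p)|/|p|$ is bounded near $0$ by differentiability and elsewhere because $G$ is bounded.

**Corollary 1 (Exact convergence).** *In the setting of (6), suppose that Assumption 3 holds and*
$$\gamma\ge\frac{5\sigma L_S\sqrt{q_{\max}}}{\mu\,q_{\min}}.\tag{7}$$
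*Then*
$$\bar{\mathcal E}_K\le32\kappa\sqrt{\frac{\Delta L\sigma^2}{K}}+\frac{64\kappa^2L\Delta}{K}.$$

The proof is in Appendix B.4. This is the rate $O(\sqrt{\sigma^2L/K})$ of Corollary 1 in [1], where the condition on $\gamma$ is written as $\gamma\ge\Omega(q_{\min}^{-2/5})$. The next result, proved in Appendix D, explains why we state the condition differently.

**Proposition 1 (Necessity of a threshold).** *Fix positive numbers $\mu,\sigma,L_S,q_{\min},a,b$ and any $q_{\max}\ge3q_{\min}$. Set*
$$\gamma=\frac{\sigma L_S}{\mu\sqrt{2q_{\min}}},\qquad\alpha=\frac a{\sqrt K},\qquad\beta=\frac b{\sqrt K}.$$
*There is a one-dimensional instance with these constants and $L=\mu$ that satisfies Definition 1 and Assumptions 1–3, and a starting point independent of $K$, for which $\liminf_{K\to\infty}\bar{\mathcal E}_K>0$.*

Letting $q_{\min}\to0$ shows that $\gamma\ge Cq_{\min}^{-2/5}$ cannot suffice if $C$ depends only on $\mu,L,\sigma,L_S$ and $q_{\max}$. The constant hidden in [1] must itself depend on a lower bound for the responses. Appendix A compares (7) with what the argument of [1] requires.

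## 4 Extension of the Analysis: Last-iterate Convergence

The inequality behind Theorem 1 can be iterated instead of summed.

**Corollary 2 (Last iterate).** *Let Assumptions 1–3, (4) and (7) hold with $\rho=1$, and put $r:=\alpha\gamma\mu q_{\min}/(32\kappa)$. Then, for every $K\ge1$,*
$$\mathbb E\Big[f(\bar W_K)-f^*+\frac\mu2\|W_K-W^*\|^2\Big]\le\frac{4\Delta}{(1+r)^{K}}+\frac{2048\,\kappa^4L\sigma^2}{\mu^2}\,r .$$

The proof is in Appendix C. For large $K$, condition (4) allows $r=4\log K/K$. The bound is then $O\big(\frac{\Delta}{K^2}+\frac L\mu\kappa^4\,\frac{\sigma^2\log K}{\mu K}\big)$, which has the dependence on $L/\mu$ and $\kappa$ reported in [2].

## 5 Conclusions and Limitations

The convergence of Residual Learning follows from one convexity inequality for the transfer step and one smoothness inequality for the gradient step. Exact and last-iterate convergence follow from the same pair.

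As in [1], the analysis assumes strong convexity and leaves out reading noise and finite granularity. The best threshold on $\gamma$ lies between the orders $q_{\min}^{-1/2}$ and $q_{\min}^{-1}$, and we do not determine it. Our step-by-step comparison of proofs is with [1]; the comparison with [2] concerns its stated rate only.

---

# Appendix

## A Relation with the Result in [1]

**Structure of the proofs.** Both proofs use a potential of the form $f(\bar W)-f^*+C\|W-W^*\|^2$. They differ as follows.

| | Proof in [1] | This paper |
|---|---|---|
| Descent estimates | three, coupled | two, uncoupled |
| Auxiliary lemmas | four | none |
| Recursion for $\Vert P_k-P^*(W_k)\Vert^2$ | required | not used |
| Bound on $\Vert W_{k+1}-W_k\Vert^2$ | required | not used |
| State-dependent weighted norms | required | not used |
| Conditions added during the proof | large $\gamma$; nearly equal responses across the coordinates of $P_k$ | none |

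**The full metric.** The appendix of [1] adds two further terms, with bounded weights, to $E_K^{\mathtt{RL}}$. They are $\|A(-\nabla f(\bar W_k);P_k)\|^2$ and $\|A(P^*(W_k);W_k)\|^2$. By (1), these are at most $q_{\max}^2\|\nabla f(\bar W_k)\|^2$ and $q_{\max}^2\|W_k-W^*\|^2/\gamma^2$. Both are $O(\mathcal E_k)$, so Theorem 1 covers that version too.

**The threshold on $\gamma$.** To prove its Corollary 1, [1] absorbs $48F_{\max}\sigma^2L_S^2\|P_k-P^*(W_k)\|^2$ into $\frac12\mu^2\gamma^2M^{\mathtt{RL}}_{\min}\|P_k-P^*(W_k)\|^2$. Here $F_{\max}$ bounds $F$ from above, and $M^{\mathtt{RL}}_{\min}$ bounds $q_+q_-$ from below along $P_k$. Definition 1 supplies the values $F_{\max}=q_{\max}$ and $M^{\mathtt{RL}}_{\min}=q_{\min}^2$. With them, this step requires (7) with $\sqrt{96}$ in place of $5$.

## B Proof of Theorem 1: Convergence of Residual Learning

### B.1 Main proof

Write
$$\eta:=\alpha\gamma,\qquad h_k:=\nabla f(\bar W_k),\qquad e_k:=W_k-W^*,\qquad \nu:=\tfrac12L\eta^2q_{\max}^2\sigma^2,$$
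and let $\mathbb E_k$ denote expectation given $\xi_0,\dots,\xi_{k-1}$. With $c:=\mu/\rho\ge\mu$, define
$$V(W,P):=f(W+\gamma P)-f^*+\frac c2\|W-W^*\|^2\ \ge0 .$$
Each half of an iteration has its own lemma. They are proved in B.2 and B.3.

**Lemma 1 (Transfer step).** *For every $k\ge1$, on every sample path,*
$$V(W_k,P_k)\le V(W_{k-1},P_k)+\frac{\eta q_{\min}}8\Big(\|h_k\|^2-\frac{\mu^2}{2\kappa}\|e_k\|^2\Big).$$

**Lemma 2 (Gradient step).** *For every $k\ge0$,*
$$\mathbb E_kV(W_k,P_{k+1})\le V(W_k,P_k)-\frac{\eta q_{\min}}4\|h_k\|^2+\frac{\eta\sigma^2}2s_k+\nu .$$

*Proof of Theorem 1.* For $k\ge1$, let $U_k:=V(W_{k-1},P_k)$ be the potential just before a transfer. Set $U_0:=2\Delta$. By (4) we have $\eta q_{\min}\mu\le\eta q_{\min}L\le\frac12$, so $\frac{\eta q_{\min}\mu^2}{16\kappa}\|e_0\|^2\le V(W_0,P_0)\le\Delta$. The inequality of Lemma 1 therefore also holds at $k=0$, with $U_0$ as the first term on its right side.

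Adding the two lemmas gives, for all $k\ge0$,
$$\boxed{\ \mathbb E_kU_{k+1}\le U_k-\frac{\eta q_{\min}}8\,\mathcal E_k+\frac{\eta\sigma^2}2s_k+\nu.\ }\tag{8}$$
Since $U_k\ge0$ and $s_k\le q_{\max}$, all expectations are finite by induction. Take expectations, sum over $0\le k<K$, discard $\mathbb EU_K\ge0$, and divide by $\eta q_{\min}K/8$. The result is (5). Substituting the stated $\alpha$ and using $1/\min\{x,y\}\le1/x+1/y$ gives (6). ∎

### B.2 Proof of Lemma 1: The transfer step

Put $h:=h_k$, $u:=c(\bar W_k-W^*)$ and $v:=ce_k$, so that $u-v=c\gamma P_k$. By (1) and (2),
$$[W_k-W_{k-1}]_d=\frac{\beta q_d}{c\gamma}(u_d-v_d)\quad\text{for some }q_d\in[q_{\min},q_{\max}].$$
The function $V(\cdot,P_k)$ is convex, and its gradient at the endpoint $W_k$ is $h+v$. Hence
$$V(W_k,P_k)-V(W_{k-1},P_k)\le\frac{\beta}{c\gamma}\sum_dq_d(h_d+v_d)(u_d-v_d)\le\frac{\beta}{2c\gamma}\sum_dq_d\big(h_d^2+u_d^2-v_d^2\big),$$
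where the second step uses the identity
$$2(h_d+v_d)(u_d-v_d)=h_d^2+u_d^2-v_d^2-(h_d-u_d+v_d)^2 .$$
By (3) and $c\ge\mu$, both $\|h\|$ and $\|u\|$ are at most $c\|h\|/\mu$. The bound is thus at most
$$\frac{\beta}{2c\gamma}\Big(\frac{2q_{\max}c^2}{\mu^2}\|h_k\|^2-q_{\min}c^2\|e_k\|^2\Big)=\frac{\beta c\,q_{\max}}{\gamma\mu^2}\Big(\|h_k\|^2-\frac{\mu^2}{2\kappa}\|e_k\|^2\Big).$$
The choice of $\beta$ in (4) makes the prefactor equal to $\eta q_{\min}/8$. ∎

### B.3 Proof of Lemma 2: The gradient step

Abbreviate $g:=\nabla f(\bar W_k;\xi_k)$, $h:=h_k$, $F:=F(P_k)$ and $G:=G(P_k)$. The step leaves $W_k$ unchanged and moves the argument of $f$ by $-\eta\tilde g$, where $\tilde g:=g\odot F+|g|\odot G$.

Let $\sigma_d^2$ be the conditional variance of $g_d$, so that $\mathbb E_kg_d^2=h_d^2+\sigma_d^2$ and $\sum_d\sigma_d^2\le\sigma^2$. Young's inequality $|h_dg_dG_d|\le\frac{F_d}2h_d^2+\frac{G_d^2}{2F_d}g_d^2$ yields
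$$\mathbb E_k[h_d\tilde g_d]\ge\frac{F_d^2-G_d^2}{2F_d}h_d^2-\frac{G_d^2}{2F_d}\sigma_d^2\ge\frac{q_{\min}}2h_d^2-\frac{s_k}2\sigma_d^2 .$$
The last step holds because $(F_d^2-G_d^2)/F_d=2q_+q_-/(q_++q_-)$ is the harmonic mean of the two responses.

By (1), $\mathbb E_k\|\tilde g\|^2\le q_{\max}^2(\|h\|^2+\sigma^2)$. Smoothness now gives
$$\mathbb E_kf(\bar W_k-\eta\tilde g)\le f(\bar W_k)-\frac\eta2\big(q_{\min}-L\eta q_{\max}^2\big)\|h\|^2+\frac{\eta\sigma^2}2s_k+\nu .$$
Finally, $L\eta q_{\max}^2\le q_{\min}/2$ by (4). ∎

### B.4 Proof of Corollary 1: Exact convergence

Since $\gamma P_k=(\bar W_k-W^*)-e_k$, inequality (3) and Cauchy–Schwarz give
$$\gamma^2\|P_k\|^2\le\Big(\frac{\|h_k\|}\mu+\|e_k\|\Big)^2\le\frac{1+2\kappa}{\mu^2}\,\mathcal E_k\le\frac{3\kappa}{\mu^2}\,\mathcal E_k .$$
Together with $s_k\le L_S^2\|P_k\|^2$ and (7), this shows
$$\frac{4\sigma^2}{q_{\min}}s_k\le\frac{12\,q_{\max}\sigma^2L_S^2}{q_{\min}^2\mu^2\gamma^2}\,\mathcal E_k\le\frac12\,\mathcal E_k.\tag{9}$$
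So the last term of (6) is at most $\bar{\mathcal E}_K/2$ and can be moved to the left side. ∎

## C Proof of Corollary 2: Last-iterate Convergence

We use the standard bounds $2\mu(f-f^*)\le\|\nabla f\|^2\le2L(f-f^*)$, valid under Assumption 1 [9, §2.1]. Write $V_k:=V(W_k,P_k)$. Since $c=\mu$, the first bound gives $V_k\le\kappa\mathcal E_k/\mu$.

Insert (9) into (8) and into Lemma 2, and recall that $\eta q_{\min}\mu\le\frac12$. This gives
$$\mathbb E_kU_{k+1}\le U_k-\frac{\eta q_{\min}}{16}\mathcal E_k+\nu,\qquad \mathbb E_kU_{k+1}\le V_k+\frac{\eta q_{\min}}{16}\mathcal E_k+\nu\le\frac{2\kappa}\mu\mathcal E_k+\nu .$$
Adding $r$ times the second inequality to the first cancels $\mathcal E_k$ and leaves $\mathbb E_kU_{k+1}\le U_k/(1+r)+\nu$. Since $r\le1$, iteration gives
$$\mathbb EU_K\le\frac{2\Delta}{(1+r)^K}+\frac{2\nu}r,\qquad\text{where }\ \frac\nu r=\frac{512\,\kappa^4L\sigma^2}{\mu^2}\,r .$$
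By Lemma 1 and the second standard bound, $V_K\le U_K+\frac14\eta q_{\min}LV_K\le U_K+\frac18V_K$. Hence $V_K\le2U_K$, and the claim follows. ∎

## D Proof of Proposition 1: Necessity of a Threshold

The instance is chosen so that the drift caused by noise cancels the damping provided by $\gamma$.

**(Step 1) The instance.** Put $q_0:=2q_{\min}$ and $\ell:=L_S\sqrt{q_0}$, so that $\ell\sigma=q_0\mu\gamma$. Pick $R>0$ with $2\ell R\le q_{\min}$ and $\mu(1+\gamma)R\le\sigma$.

Let $F\equiv q_0$. Let $G$ be smooth and $\ell$-Lipschitz, with $G(w)=-\ell w$ for $|w|\le R$ and $G(w)=0$ for $|w|\ge4R$. Then $|G|\le2\ell R$, so $q_\pm=F\mp G$ take values in $[q_{\min},3q_{\min}]$. Also $|G(w)|/\sqrt{F(w)}\le L_S|w|$.

Finally, set $W^*:=5R$ and $f(w;\xi):=\frac\mu2(w-W^*)^2+\sigma\xi w$, with $\xi$ uniform on $\{\pm1\}$.

**(Step 2) The local dynamics.** Suppose that $X_k:=(e_k,P_k)$ lies in $[-R,R]^2$. Then $G(W_k)=0$ and $|h_k|=\mu|e_k+\gamma P_k|\le\sigma$, so $|h_k+\sigma\xi_k|=\sigma+\xi_kh_k$. Using $\ell\sigma=q_0\mu\gamma$, the recursion (2) becomes
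$$P_{k+1}=P_k-\alpha q_0\mu e_k-\alpha\xi_k(q_0\sigma-\ell P_kh_k),\qquad e_{k+1}=e_k+\beta q_0P_{k+1}.$$
Thus $X_{k+1}$ equals $TX_k$ plus a conditionally centered term of size $O(K^{-1/2})$. Here $T(e,p):=(e',p')$ with $p'=p-\alpha q_0\mu e$ and $e'=e+\beta q_0p'$.

The map $T$ is a symplectic Euler step for a harmonic oscillator, and it preserves the usual modified energy [10],
$$N(e,p)^2:=e^2+\frac b{a\mu}p^2-\beta q_0\,ep .$$
Indeed, both $N(e,p)^2$ and $N(e',p')^2$ equal $e^2+\frac b{a\mu}pp'$. For large $K$, $N$ is an inner-product norm, equivalent to the Euclidean norm with constants that depend only on $b/(a\mu)$.

**(Step 3) The error persists.** Start at $X_0=(\varepsilon,0)$, with $\varepsilon>0$ so small that $\{N\le2\varepsilon\}\subset[-R,R]^2$ for all large $K$. Let $\tau$ be the first $k$ with $N(T^{-k}X_k-X_0)\ge\varepsilon/2$. For $k<\tau$ we have $\varepsilon/2<N(X_k)<3\varepsilon/2$, so Step 2 applies.

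It follows that $M_k:=T^{-(k\wedge\tau)}X_{k\wedge\tau}-X_0$ is a martingale whose increments have $N$-norm at most $C/\sqrt K$, with $C$ independent of $K$. Orthogonality of the increments and Markov's inequality give
$$\Pr(\tau\le m)\le\frac{4\,\mathbb EN(M_m)^2}{\varepsilon^2}\le\frac{4C^2m}{\varepsilon^2K}.$$
Take $m=\lfloor\delta K\rfloor$ with $\delta:=\min\{1,\varepsilon^2/(8C^2)\}$. With probability at least $1/2$, we have $N(X_k)>\varepsilon/2$ for all $k\le m$. Since $\mathcal E_k$ is a fixed positive definite quadratic form in $X_k$, we conclude that $\liminf_{K\to\infty}\bar{\mathcal E}_K>0$. ∎
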